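\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}

\title{Testing for Serial Dependence in Binomial Time Series\\ with Arbitrary Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serial dependence in a binomial regression can be tested with three GLARMA score statistics, one for each type of residual, or with the Box-Pierce-Ljung statistic. We ask which of the four remain valid when nothing is assumed about the regressors, and show that only the score test with identity residuals does. For $n$ observations and any $r$ regressors its null distribution is within $Cr\log n/\sqrt V$ of chi-squared, where $V$ is the information about serial dependence and can be estimated from the fit. For $r\ge3$ the test is uniformly valid if and only if $r\log n/\sqrt V\to0$. The other three tests can fail even when $V$ is of order $n$. With a random walk regressor the Box-Pierce-Ljung statistic diverges at rate $\sqrt n/\log n$.
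\end{abstract}

\noindent\textbf{Keywords:} Binomial time series; Score test; Berry-Esseen bound; Observation driven models; Integrated regressors.

\section{Introduction}\label{Sec: intro}

A test for serial dependence is often the first check made after a logistic regression has been fitted to a time series. The regressors may include trends, intervention dummies and persistent economic series, and many fitted probabilities may be close to 0 or 1. It is therefore useful to know how far the validity of the test depends on the regressors.

Suppose that, given the past, $Y_t$ is binomial with $m_t$ trials and success probability $\Lambda(W_t+Z_t)$, where $\Lambda(w)=e^w/(1+e^w)$, $W_t=x_t^\T\beta$ and $x_t\in\mathbb R^r$. In a generalized linear autoregressive moving average (GLARMA) model, $Z_t$ is a linear filter of past residuals \citep{dds}. Each residual is divided by the $\gamma$th power of its standard deviation, and $\gamma=0,1,2$ give identity, Pearson and score residuals. \citet{dh} derived the three corresponding score tests of $Z_t\equiv0$. They obtained chi-squared limits for these and for the Box-Pierce-Ljung (BLP) test. Their theory keeps $r$ and $\beta$ fixed, and takes $x_t$ to be either a function of $t/n$ or a stationary series with all exponential moments.

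That theory does not distinguish between the four null distributions. However, in simulations based on U.S.\ recession data they found a score statistic to be well calibrated and the BLP quantiles to be too large, which they attributed to the high proportion of zeros. This suggests the question studied here. Is any of the four tests valid for all regressors, and if so, how much information does it need?

Let $\sigma_t^2$ be the null variance of $Y_t$. For a test at lag one, put $V=\sum_t\sigma_t^2\sigma_{t-1}^2$. We show that the signed score statistic with identity residuals has a worst case distance from normality of exact order
\[
\min\{1,\ r\log n/\sqrt V\},\qquad r\ge3 .
\]
The upper bound needs no boundedness, stationarity or rank condition, and the estimate of $\beta$ need not exist. The logarithm in the lower bound arises because observations that add almost nothing to $V$ can distort the fit elsewhere. None of the other three statistics satisfies such an upper bound.

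Earlier tests for correlation in discrete response regressions, such as those of \citet{gmt} and \citet{kp}, are justified asymptotically under regularity conditions on the design. \citet{yin} allows many regressors in the linear model, where the residuals are an explicit projection of the errors. \citet{pp} treat estimation in binary regression with integrated regressors. The work closest to ours is that of \citet{cpz}, who prove that the logistic log-likelihood ratio has worst case order $r\log(en/r)$ over all designs when $r\ge3$. Like them, we count cells of a hyperplane arrangement for the upper bound and use isolated rare outcomes for the lower bound. Their result bounds a quantile and does not give a distributional approximation. Also, fitting a rare outcome exactly, as in their construction, changes the numerator of the score statistic by only a bounded amount. Our construction converts the available gain in likelihood into a common error over a long run of other observations. We know of no earlier distributional result for these tests that is uniform over the regressors.

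Section \ref{Sec: score} gives the results for identity residuals, and Section \ref{Sec: other} treats the other statistics. Section \ref{Sec: app} applies the results to three kinds of regressor, and Section \ref{Sec: disc} discusses their scope. All the theorems are proved in the Supplementary Materials.

\section{GLARMA Score Tests}\label{Sec: score}

\subsection{The test statistics}

The number of lags $L$ and a bound $M$ on the numbers of trials are fixed throughout. A \emph{design} consists of integers $1\le m_t\le M$, vectors $x_1,\dots,x_n\in\mathbb R^r$ and a coefficient $\beta\in\mathbb R^r$, where $n>L$ and $r\ge1$. All of these may change with $n$. Under the null hypothesis the $Y_t$ are independent $B(m_t,\pi_t)$ variables with $\pi_t=\Lambda(W_t)$. Strictly exogenous random regressors are covered by conditioning. Write
\[
e_t=Y_t-m_t\pi_t,\quad \sigma_t^2=m_t\pi_t(1-\pi_t),\quad
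S_l=\sum_{t>l}e_te_{t-l},\quad V_l=\sum_{t>l}\sigma_t^2\sigma_{t-l}^2,\quad V=\min_{1\le l\le L}V_l .
\]

The likelihood need not have a maximum in $\beta$ \citep{aa}, so we work with fitted probabilities. Let $\mathcal P$ be the closure in $[0,1]^n$ of $\{(\Lambda(x_t^\T b))_{t\le n}:b\in\mathbb R^r\}$. Let $\hat\pi$ maximize $\prod_tq_t^{Y_t}(1-q_t)^{m_t-Y_t}$ over $q\in\mathcal P$. This is the usual logistic fit whenever that fit exists. A hat denotes evaluation at $\hat\pi$. Multiplying the odds at each time $t$ by $\exp(x_t^\T u)$ maps $\mathcal P$ into itself, and differentiating at $u=0$ shows that
\begin{equation}\label{eq: normal}
\sum_t\hat e_tx_t=0
\end{equation}
in every case.

The score statistics of \citet{dh} against a GLARMA$(L,0)$ or GLARMA$(0,L)$ alternative are
\[
Q_L^{(\gamma)}=\sum_{l=1}^L
\frac{\big(\sum_{t>l}\hat\sigma_{t-l}^{-\gamma}\hat e_t\hat e_{t-l}\big)^2}
{\sum_{t>l}\hat\sigma_t^2\hat\sigma_{t-l}^{2-2\gamma}},\qquad\gamma=0,1,2 .
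\]
In particular $Q_L^{(0)}=\|T\|^2$, where $T=(T_1,\dots,T_L)^\T$ and $T_l=\hat S_l/\hat V_l^{1/2}$. We set $0/0=0$. For the Pearson residual $\hat e_t^P=\hat e_t/\hat\sigma_t$ this is the value given by continuity.

\subsection{Null distribution for arbitrary regressors}

Let $d_K$ be the supremum distance between distribution functions.

\begin{theorem}\label{Thm: upper}
There is a constant $C$, depending only on $L$ and $M$, such that under the null hypothesis, for every design and every $l\le L$,
\[
d_K\big(T_l,N(0,1)\big)+d_K\big(Q_L^{(0)},\chi^2_L\big)\le\frac{Cr\log n}{\sqrt V}.
\]
Moreover $|\hat V^{1/2}-V^{1/2}|\le C(r\log n)^{1/2}$ with probability at least $1-2/n$.
\end{theorem}

The second statement means that the requirement $V\gg(r\log n)^2$ can be assessed from the denominators of the test statistic. When $V$ is of order $n$, any $o(\sqrt n/\log n)$ regressors are allowed. When $r$ is fixed and all the $\pi_t$ are of order $p_n\to0$, it is enough that $\sqrt n\,p_n/\log n\to\infty$.

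\subsection{Sharpness of the bound}

In linear regression, estimating $r$ coefficients changes a lagged sum of residual products by $O_p(r)$ for every design. One might therefore expect the factor $\log n$ to be removable. The next theorem shows that it is not. Let $\mathcal D(n,r,v)$ be the set of designs with $n$ observations, at most $r$ regressors and $V\ge v$.

\begin{theorem}\label{Thm: lower}
Let $r\ge3$ and $1\le v\le n/200$, where $r$ and $v$ may depend on $n$. Under the null hypothesis the following hold.
\begin{description}
\item[(a)] There are positive constants $c$, $C$ and $n_0$, depending only on $L$ and $M$, such that for $n\ge n_0$,
\[
c\min\Big\{1,\frac{r\log n}{\sqrt v}\Big\}\le\sup_{\mathcal D(n,r,v)}d_K\big(T_1,N(0,1)\big)\le C\min\Big\{1,\frac{r\log n}{\sqrt v}\Big\}.
\]
\item[(b)] As $n\to\infty$, $\sup_{\mathcal D(n,r,v)}d_K(Q_L^{(0)},\chi^2_L)\to0$ if and only if $r\log n/\sqrt v\to0$.
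\item[(c)] If $r\to\infty$ and $r\log n/\sqrt v\to\infty$, then $Q_L^{(0)}\to\infty$ in probability along some sequence of designs in $\mathcal D(n,r,v)$.
\end{description}
The lower bounds are attained with binary responses.
\end{theorem}

The construction joins a stretch of nearly balanced observations to a long stretch in which one success is expected. Fitting that success would raise the log-likelihood by an amount of order $\log n$. The regressors allow it to be fitted only by also raising the fitted probability throughout the balanced stretch. The resulting common error is read by the test as positive autocorrelation.

\subsection{Local power}

The same condition on $V$ gives efficiency. Consider the alternatives
\begin{equation}\label{eq: alt}
Z_t=\sum_{l=1}^L\psi_l\{Y_{t-l}-m_{t-l}\Lambda(W_{t-l}+Z_{t-l})\},\qquad\psi_l=h_l/\sqrt{V_l},
\end{equation}
where $h\in\mathbb R^L$ is fixed and terms with $t-l\le0$ are omitted.

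\begin{theorem}\label{Thm: power}
Along any sequence of designs with $r\log n/\sqrt V\to0$, the log-likelihood ratio of \eqref{eq: alt} to the null model equals $h^\T T-\|h\|^2/2+o_p(1)$ under the null. Under \eqref{eq: alt}, $T\to N(h,I)$ in distribution.
\end{theorem}

Thus for $L=1$ the one-sided score test has the same limiting power as the Neyman-Pearson test that knows $\beta$.

\section{Other Test Statistics}\label{Sec: other}

\subsection{Tests based on scaled residuals}

The BLP statistic is
\[
Q_L^{BLP}=n(n+2)\sum_{l=1}^L\frac{\hat\rho_l^{\,2}}{n-l},\qquad
\hat\rho_l=\frac{\sum_{t>l}\hat e_t^P\hat e_{t-l}^P}{\sum_t(\hat e_t^P)^2}.
\]
Theorem \ref{Thm: upper} does not extend to this statistic or to the other two score statistics.

\begin{theorem}\label{Thm: others}
Under the null hypothesis the following hold, in each case with binary responses and with $V$ of order $n$.
\begin{description}
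\item[(a)] For any $r_n\to\infty$ there are designs with at most $r_n$ regressors along which $Q_L^{(1)}$ and $Q_L^{BLP}$ tend to infinity in probability.
\item[(b)] There are designs, with only an intercept and a step dummy as regressors, along which $Q_L^{(2)}\to\frac12\chi^2_L$ in distribution.
\end{description}
\end{theorem}

\subsection{Asymptotic distribution of the Box-Pierce-Ljung statistic}

The BLP test also fails for ordinary regressors if their effect is strong. In this subsection the responses are binary and $r$ is fixed. Let $\kappa_n\to\infty$, put $a_n=\log\kappa_n$, and define $U_{t,0}=|W_t|$ and $U_{t,l}=|W_t|+|W_{t-l}|$ for $1\le l<t$.

\begin{condition}\label{cond: counts}
For $0\le l\le L$ and all $s>0$, $\kappa_n^{-1}\#\{t:U_{t,l}\le sa_n\}\to F_l(s)$, where the $F_l$ are continuous, $F_0(0+)=0$ and $F_0(1)>0$. In addition $\sum_t\exp(-|W_t|/a_n)=O(\kappa_n)$.
\end{condition}

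\begin{condition}\label{cond: se}
The matrix $I_n=\sum_t\sigma_t^2x_tx_t^\T$ is nonsingular, and the standard errors $\nu_t=(x_t^\T I_n^{-1}x_t)^{1/2}$ satisfy $\max_t\nu_t/(1+|W_t|/a_n)\to0$.
\end{condition}

\begin{theorem}\label{Thm: BLP}
Under the null hypothesis and Conditions \ref{cond: counts} and \ref{cond: se},
\[
\frac{\kappa_n}{n}\,Q_L^{BLP}\to\sum_{l=1}^L\frac{F_l(1)}{F_0(1)^2}\,N_l^2
\]
in distribution, where $N_1,\dots,N_L$ are independent standard normal variables.
\end{theorem}

Every true Pearson residual has unit variance. When $|W_t|$ exceeds $a_n$, however, that variance comes from an outcome too rare to be observed. The same is true of a product of two residuals when $U_{t,l}$ exceeds $a_n$. The numerator and denominator of $\hat\rho_l$ therefore lose different sets of terms. This kind of truncation is familiar for sums of random exponentials \citep{bbm}.

\section{Applications}\label{Sec: app}

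In each example the responses are binary and $x_t=(1,X_t)^\T$.

\subsection{Example 1: A steep linear trend}

Let $X_t=t/n-1/2$ and $W_t=c(\log n)X_t$ with $c>0$. This is the linear predictor in the simulations of \citet{dh}, multiplied by $c\log n$. A positive fraction of the times have $|X_t|,|X_{t-l}|\le1/(8c)$, and both variances are then at least $n^{-1/8}/4$. Hence $V$ is at least of order $n^{3/4}$, and the least eigenvalue of $I_n$ is at least of order $n^{7/8}$. So $Q_L^{(0)}\to\chi^2_L$, and Condition \ref{cond: se} holds. Condition \ref{cond: counts} holds with $\kappa_n=n$, $F_0(s)=\min(1,2s/c)$ and $F_l(s)=\min(1,s/c)$. Therefore
\[
Q_L^{BLP}\to f(c)\chi^2_L,\qquad
f(c)=\begin{cases}1,&c\le1,\\ 1/c,&1\le c\le2,\\ c/4,&c\ge2.\end{cases}
\]
The BLP test is conservative for $1<c<4$ and rejects too often for $c>4$.

\subsection{Example 2: A strong stationary regressor}

Keep $W_t=c(\log n)X_t$, and let $X_t$ be a stationary Gaussian AR(1) series with zero mean, unit variance and coefficient $\rho\in[0,1)$. By the ergodic theorem the bounds on $V$ and $I_n$ in Example 1 hold almost surely, as does Condition \ref{cond: counts} with $\kappa_n=n$. Again $Q_L^{(0)}\to\chi^2_L$. The weights in Theorem \ref{Thm: BLP} are
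\[
\frac{P(|X_0|+|X_l|\le1/c)}{P(|X_0|\le1/c)^2}.
\]
They are less than one when $\rho=0$. As $c\to\infty$ they tend to $\frac12(1-\rho^{2l})^{-1/2}$, which exceeds one when $\rho^l>\sqrt3/2$. The marginal distribution of $\pi_t$ is the same for every $\rho$. Extreme probabilities alone therefore do not determine the direction of the error, which also depends on the persistence of the regressor.

\subsection{Example 3: An integrated regressor}

Let $X_t$ be a random walk started at zero with standard normal steps, and let $W_t=\beta_0+\beta_1X_t$ with fixed coefficients and $\beta_1\ne0$. Let $\ell$ be the local time at zero of standard Brownian motion on $[0,1]$, which is distributed as $|N(0,1)|$. We use the following result; see \citet{jeg} and \citet{wp}. If $f$ is bounded and integrable and $1\le b_n=o(\sqrt n)$, then
\begin{equation}\label{eq: local time}
\frac1{b_n\sqrt n}\sum_{t=1}^nf(X_t/b_n)\to\ell\int f
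\end{equation}
in distribution. By linearity the convergence is joint over any finite set of functions.

Take $\kappa_n=\sqrt n\log n$, so that $a_n\sim\frac12\log n$, and note that the largest step is $O_p(\sqrt{\log n})=o_p(a_n)$. With $b_n=1$, \eqref{eq: local time} shows that $I_n/\sqrt n$ has a positive definite limit and that $\sum_t\sigma_t^4$ has order $\sqrt n$. This gives Condition \ref{cond: se} in probability. Since $\sigma_{t-l}^2\ge\sigma_t^2e^{-|W_t-W_{t-l}|}$, it also gives $V\ge n^{1/2-o_p(1)}$.

With $b_n=a_n$, \eqref{eq: local time} shows that the quantities in Condition \ref{cond: counts} converge jointly in distribution, with $F_0(s)=s\ell/|\beta_1|$ and $F_l(s)=F_0(s/2)$. By Skorokhod representation we may take all these convergences to be almost sure, and then condition on the regressor. Theorems \ref{Thm: upper} and \ref{Thm: BLP} yield
\[
Q_L^{(0)}\to\chi^2_L,\qquad\frac{\log n}{\sqrt n}\,Q_L^{BLP}\to\frac{|\beta_1|}{2\ell}\,\chi^2_L,
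\]
with $\ell$ independent of the chi-squared variable. At any fixed level the BLP test rejects the correct model with probability tending to one.

\section{Discussion and Conclusions}\label{Sec: disc}

The four statistics share a chi-squared limit under classical conditions, but only the score statistic with identity residuals keeps it for arbitrary regressors. The information it requires is $V\gg(r\log n)^2$, and this cannot be weakened when $r\ge3$. This favours identity residuals for an initial test when some fitted probabilities are extreme, with $\hat V$ reported alongside the statistic.

We have not evaluated the constants, so the results do not supply a numerical cut-off for $\hat V$. The examples are asymptotic, and we do not claim that they account for the size of the bias in the recession simulations of \citet{dh}. The designs in Theorems \ref{Thm: lower} and \ref{Thm: others}(a) are built for the purpose, and the sharp rate for $r\le2$ is left open. The supremum and BARMA statistics of that paper are not covered here.

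\section*{Supplementary Materials}

The letters $c$ and $C$ denote positive constants that may change between appearances. In the proofs of Theorems \ref{Thm: upper} and \ref{Thm: lower} they depend only on $L$ and $M$. We set $e_t=0$ for $t\notin\{1,\dots,n\}$.

\subsection*{Proof of Theorem \ref{Thm: upper}}

The first lemma controls the effect of estimation. Its proof begins with the bracketing argument of \citet{ws}.

\begin{lemma}\label{Lem: fit}
With probability at least $1-2/n$, for all $l\le L$,
\[
|\hat S_l-S_l|\le Cr\log n,\qquad|\hat V_l^{1/2}-V_l^{1/2}|\le C(r\log n)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $K=(Mn)^2$, and classify $b\in\mathbb R^r$ by the vector $(\lfloor K\Lambda(x_t^\T b)\rfloor)_{t\le n}$. The class is determined by membership of fewer than $nK$ half-spaces, so the number $\mathcal N$ of classes is at most $(nK+1)^r$. Taking images and closures, $\mathcal P$ is a union of $\mathcal N$ cells, within each of which every coordinate varies by at most $1/K$. Note that $\log\mathcal N\le Cr\log n$. Fix a point $q$ in each cell, and put
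\[
H^2(q)=\sum_tm_t\big\{(\sqrt{q_t}-\sqrt{\pi_t})^2+(\sqrt{1-q_t}-\sqrt{1-\pi_t})^2\big\}.
\]

If $\hat\pi$ lies in the cell of $q$, then $\prod_t(q_t+K^{-1})^{Y_t}(1-q_t+K^{-1})^{m_t-Y_t}$ is at least $\prod_t\pi_t^{Y_t}(1-\pi_t)^{m_t-Y_t}$. Markov's inequality for the square root of the ratio bounds the probability of this by
\[
\prod_t\big\{\sqrt{q_t\pi_t}+\sqrt{(1-q_t)(1-\pi_t)}+2K^{-1/2}\big\}^{m_t}\le\exp\{2-H^2(q)/2\}.
\]
So with probability at least $1-1/n$, $\hat\pi$ lies in a cell with $H^2(q)\le4+2\log(n\mathcal N)$. The triangle inequality gives $H(\hat\pi)\le H(q)+1$. With $d_t=m_t(\hat\pi_t-\pi_t)$ it follows that
\begin{equation}\label{eq: hell}
\sum_td_t^2\le4MH^2(\hat\pi)\le Cr\log n,\qquad
\sum_t(\hat\sigma_t-\sigma_t)^2\le2H^2(\hat\pi)\le Cr\log n .
\end{equation}
Now $V_l^{1/2}$ is the Euclidean norm of $(\sigma_t\sigma_{t-l})_t$, and $\sigma_t,\hat\sigma_t\le\sqrt M/2$. The second assertion follows.

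For a fixed vector $u$, Hoeffding's inequality gives $P(|\sum_tu_te_t|>s\|u\|)\le2e^{-2s^2/M}$. Apply this with $s^2=(M/2)\log(4Ln\mathcal N)$ to the $2L\mathcal N$ vectors obtained by shifting $(m_t(q_t-\pi_t))_t$ by $\pm l$. All these bounds hold together with probability at least $1-1/n$. Replacing $q$ by another point of its cell changes each sum by at most $nM^2/K\le1$. On the intersection of the two events, therefore, $|\sum_td_te_{t\pm l}|\le Cr\log n$. The first assertion follows from \eqref{eq: hell} and
\[
\hat S_l-S_l=\sum_{t>l}(d_td_{t-l}-d_te_{t-l}-d_{t-l}e_t).\qedhere
\]
\end{proof}

The second lemma is a normal approximation that involves $V$ but not $n$. For $L=1$ it follows from \citet{cs}. For general $L$ we condition on separating blocks, a device used for example by \citet{jirak}. We then apply the theorem of \citet{bentkus}: if $\zeta_j\in\mathbb R^L$ are independent and centred, and their sum has nonsingular covariance $\Sigma$, then the law of the sum and $N(0,\Sigma)$ differ on convex sets by at most $C\sum_jE\|\Sigma^{-1/2}\zeta_j\|^3$.

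\begin{lemma}\label{Lem: BE}
Let $e_t$ be any independent centred variables with $|e_t|\le M$ and variances $\sigma_t^2$, and let $\xi=(S_l/V_l^{1/2})_{l\le L}$. For every convex $A\subset\mathbb R^L$,
\[
|P(\xi\in A)-P(N(0,I)\in A)|\le C/\sqrt V .
\]
\end{lemma}

\begin{proof}
Distinct products $e_te_{t-l}$ are uncorrelated, so $\mathrm{Cov}(\xi)=I$. Let $G$ be the set of integers congruent to one of $a,\dots,a+L-1$ modulo $2L^2$. By averaging over $a$ we can choose it so that
\[
\sum_lV_l^{-1}\sum_{t\in G}\sigma_t^2\sigma_{t-l}^2\le\tfrac12 .
\]
Call the runs of $G$ separators, and the runs of its complement blocks. No product involves two different separators or two different blocks. Hence $\xi=\mu+\sum_j\zeta_j$ with $\mu=\sum_j\mu_j$, where $\mu_j$ collects the products within separator $j$ and $\zeta_j$ collects those with an index in block $j$. Every $\mu_j$ and $\zeta_j$ has norm at most $\epsilon=C/\sqrt V$.

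Given $\mathcal G=\sigma(e_t:t\in G)$, the $\zeta_j$ are independent and centred. Let $\Sigma_j$ be their conditional covariances, $\Sigma=\sum_j\Sigma_j$ and $\bar\Sigma=E\Sigma$. Then $\bar\Sigma=I-\mathrm{Cov}(\mu)\ge I/2$. The $\Sigma_j$ are 1-dependent, and their Frobenius norms satisfy $\|\Sigma_j\|\le\mathrm{tr}\,\Sigma_j\le\epsilon^2$. Thus
\[
E\|\Sigma-\bar\Sigma\|^2\le3\epsilon^2\sum_jE\,\mathrm{tr}\,\Sigma_j\le3L\epsilon^2 .
\]

Put $f(x)=P(x+N(0,\bar\Sigma)\in A)$. If $\|\Sigma-\bar\Sigma\|\le1/4$, then $\Sigma\ge I/4$ and $\sum_jE(\|\zeta_j\|^3\mid\mathcal G)\le\epsilon\,\mathrm{tr}\,\Sigma\le C\epsilon$. Bentkus's theorem, together with Pinsker's inequality for $N(0,\Sigma)$ and $N(0,\bar\Sigma)$, gives
\[
|P(\xi\in A\mid\mathcal G)-f(\mu)|\le C\epsilon+C\|\Sigma-\bar\Sigma\| .
\]
This inequality is trivial when $\|\Sigma-\bar\Sigma\|>1/4$. Hence $|P(\xi\in A)-Ef(\mu)|\le C\epsilon$.

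The third derivatives of $f$ are bounded by $C$, because $\bar\Sigma\ge I/2$. Replace the independent centred vectors $\mu_j$, one at a time, by normal vectors with the same covariances. By Taylor's theorem $Ef(\mu)$ changes by at most $C\sum_jE\|\mu_j\|^3\le C\epsilon$, and its final value is $P(N(0,I)\in A)$.
\end{proof}

To prove the theorem put $\delta=r\log n/\sqrt V$. We may assume that $\delta$ is below a small constant. On the event of Lemma \ref{Lem: fit},
\begin{equation}\label{eq: Txi}
T_l=\{\xi_l+O(\delta)\}\{1+O(\delta)\},\qquad\|T\|=\{\|\xi\|+O(\delta)\}\{1+O(\delta)\}.
\end{equation}
The normal and $\chi_L$ densities are bounded, and remain so when multiplied by their argument. Lemma \ref{Lem: BE} for half-spaces and balls therefore bounds both distances by $C\delta+C/\sqrt V+2/n$. This is at most $C\delta$, since $V\le M^2n$. The statement about $\hat V$ follows directly from Lemma \ref{Lem: fit}.\qed

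\subsection*{Proof of Theorem \ref{Thm: lower}}

Call $J$ consecutive binary observations a \emph{rare stretch} if their linear predictors have the form
\[
a(b)+b'4^j+b''4^{-j},\qquad j=1,\dots,J,
\]
where the coefficients $b'$ and $b''$ enter no other predictor and $a(b)$ is linear in the remaining coefficients. Let $b^{(s)}$ be a sequence of coefficient vectors whose probabilities converge to $\hat\pi$.

\begin{lemma}\label{Lem: rare}
If a rare stretch contains no success, its fitted probabilities are zero. Suppose it contains exactly one, at a position $1<i<J$, and put $w=1-\hat\pi_i$. Then $\sum_{j\ne i}\hat\pi_j\le w/2$, so its residuals sum to at least $w/2$. If also $w<1/2$, then $a(b^{(s)})>0$ for all large $s$.
\end{lemma}

\begin{proof}
By \eqref{eq: normal}, $\sum_j4^j\hat e_j=\sum_j4^{-j}\hat e_j=0$. This settles the case of no success. With one success it gives
\[
\sum_{j\ne i}4^{j-i}\hat\pi_j=\sum_{j\ne i}4^{i-j}\hat\pi_j=w,
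\]
so $\sum_{j>i}\hat\pi_j$ and $\sum_{j<i}\hat\pi_j$ are each at most $w/4$. For every $b$ the predictors satisfy
\[
9a(b)=17W_i(b)-4W_{i-1}(b)-4W_{i+1}(b).
\]
If $w<1/2$, then eventually $W_i(b^{(s)})>0$ and $W_{i\pm1}(b^{(s)})<0$.
\end{proof}

\noindent\emph{The design.} Let $n$ be large, and let $g$ be an integer with $1\le g\le\min(r/3,\sqrt n)$, to be chosen below. Put
\[
k=\lceil\max(52v/g,\log n)\rceil,\quad J=\lfloor n/g\rfloor-k,\quad\lambda=\log(J-1),\quad\eta=\sqrt{\lambda/k}.
\]
Since $v\le n/200$, we have $\frac13\log n\le\lambda\le\log n$ and $\eta\le1$. The series consists of $g$ segments of binary observations, followed by fewer than $g$ observations with $x_t=0$. Each segment has three regressors of its own, which vanish outside it, with coefficients $(-\eta,0,0)$. A segment is made up of
\begin{itemize}
\item a \emph{balanced stretch} of $k$ times with regressors $(1,0,0)$ and success probability $p=\Lambda(-\eta)$;
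\item a rare stretch of $J$ times with regressors $(k\eta,4^j,4^{-j})$ and success probability $\Lambda(-\lambda)=1/J$.
\end{itemize}
As $p^2(1-p)^2\ge1/26$, we have $V\ge g(k-L)/26\ge gk/52\ge v$. So the design belongs to $\mathcal D(n,r,v)$.

\medskip
\noindent\emph{One segment.} Let $\mathcal E$ be the event that the rare stretch has exactly one success, at an interior position. Its probability is $(1-2/J)(1-1/J)^{J-1}\ge1/3$. Let $p+d$ be the fitted probability on the balanced stretch, and let $U$ be the sum of the $e_t$ there.

Apply Lemma \ref{Lem: rare} on $\mathcal E$. If $w<1/2$ then $p+d\ge1/2$, so $d\ge\eta/5$. If $w\ge1/2$, equation \eqref{eq: normal} for the first regressor gives $kd\ge U+k\eta/4$. In both cases $d+|U|/k\ge\eta/5$. Hence, on or off $\mathcal E$,
\[
kd^2\ge\lambda\mathbf 1_{\mathcal E}/50-U^2/k .
\]
Using $2|dU|\le kd^2/2+2U^2/k$, we obtain on the balanced stretch
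\[
\sum_{t=2}^k(\hat e_t\hat e_{t-1}-e_te_{t-1})\ge kd^2-2|dU|-3\ge\frac{\lambda}{100}\mathbf 1_{\mathcal E}-\frac{3U^2}{k}-3 .
\]
Within the rare stretch a product $\hat e_t\hat e_{t-1}$ can be negative only if it involves a success. These products therefore sum to at least minus twice the number of successes.

\medskip
\noindent\emph{The whole series.} At most $3g$ further products occur at junctions and at the end, and each is at least $-1$. Let $S^*$ be the sum of $e_te_{t-1}$ within the balanced stretches, and let $B$ be the number of segments in which $\mathcal E$ occurs. Then $B$ is independent of $S^*$, $EB\ge g/3$, and
\begin{equation}\label{eq: shift}
\hat S_1\ge S^*+\lambda B/100-\zeta,\qquad\zeta\ge0,\quad E\zeta\le9g .
\end{equation}
The variance $V^*$ of $S^*$ lies between $gk/52$ and $gk/16$, and $0\le V_1-V^*\le g$. By Lemma \ref{Lem: fit}, with probability at least $1-2/n$,
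\begin{equation}\label{eq: Vstar}
|\hat V_1^{1/2}-(V^*)^{1/2}|\le C(g\log n)^{1/2}.
\end{equation}
Lemma \ref{Lem: BE}, with $e_t$ replaced by zero outside the balanced stretches, shows that $\xi^*=S^*/\sqrt{V^*}$ satisfies $d_K(\xi^*,N(0,1))\le C/\sqrt{V^*}$.

\medskip
\noindent\emph{Part (a).} The upper bound is Theorem \ref{Thm: upper}. For the lower bound we may assume $v\ge(\log n)^2$, because raising $v$ to this value shrinks the class and leaves the claimed bound unchanged. Take $g=\min(\lfloor r/3\rfloor,\lfloor\sqrt v/\log n\rfloor)$ and $\delta=g\log n/\sqrt v$. Then
\[
\tfrac15\min(1,r\log n/\sqrt v)\le\delta\le1,\qquad v\le V^*\le4v .
\]
The variable $\Delta=\lambda B/(100\sqrt{V^*})$ is independent of $\xi^*$, lies in $[0,1]$ and has mean at least $c\delta$.

The standard normal distribution function $\Phi$ is increasing and Lipschitz, and $|\Phi(ax)-\Phi(x)|\le|\log a|$ for $a>0$. So \eqref{eq: shift} and \eqref{eq: Vstar} give
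\begin{align*}
E\Phi(T_1)&\ge E\Phi(\xi^*+\Delta)-\frac{C\{g+(g\log n)^{1/2}\}}{\sqrt v}-\frac2n\\
&\ge E\Phi(\Delta/\sqrt2)-\frac{C\delta}{\sqrt{\log n}}\ \ge\ \frac12+c\delta
\end{align*}
for large $n$. Since $|E\Phi(T_1)-\frac12|\le d_K(T_1,N(0,1))$, this proves (a).

\medskip
\noindent\emph{Part (b).} Sufficiency is Theorem \ref{Thm: upper}. If $r\log n/\sqrt v$ does not tend to zero, use the designs of part (a) along a subsequence on which $\delta$ is bounded below. There is then $s_0>0$ with $P(\Delta\ge s_0)\ge s_0$, and $T_1\ge\xi^*+\Delta-o_p(1)$. For each $u>0$, along the subsequence,
\[
\liminf P(Q_L^{(0)}>u^2)\ge s_0\{1-\Phi(u-s_0)\}.
\]
The right side exceeds $P(\chi^2_L>u^2)$ when $u$ is large.

\medskip
\noindent\emph{Part (c).} Take $g=\min(\lfloor r/3\rfloor,\lfloor\sqrt n\rfloor)\to\infty$. With probability tending to one, $B\ge g/4$ and $\hat V_1\le Cgk$. By \eqref{eq: shift}, $\hat S_1\ge cg\log n-O_p(\sqrt{gk}+g)$. Since $gk\le53\max(v,g\log n)$, we have $g\log n/\sqrt{gk}\to\infty$. Hence $T_1\to\infty$ in probability.\qed

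\subsection*{Proof of Theorem \ref{Thm: power}}

We work under the null, with constants that may depend on $h$. Put $\epsilon=V^{-1/2}$, so that $|Z_t|\le C\epsilon$. Because $e^{-|z|}\le\Lambda'(w+z)/\Lambda'(w)\le e^{|z|}$, the log-likelihood ratio equals
\[
\sum_tZ_te_t-\tfrac12\{1+O(\epsilon)\}\sum_t\sigma_t^2Z_t^2 .
\]
For the same reason $Z_t=Z_t^0+R_t$, where $Z_t^0=\sum_l\psi_le_{t-l}$ and $|R_t|\le C\epsilon\sum_l|\psi_l|\sigma_{t-l}^2$. Thus $\sum_t\sigma_t^2R_t^2\le C\epsilon^2$, and the martingale $\sum_tR_te_t$ is $O_p(\epsilon)$.

Next, $\sum_tZ_t^0e_t=h^\T\xi$. The sum $\sum_t\sigma_t^2(Z_t^0)^2$ has mean $\|h\|^2$. Its terms are nonnegative, $L$-dependent and at most $C\epsilon^2$, so its variance is $O(\epsilon^2)$. The log-likelihood ratio is therefore $h^\T\xi-\|h\|^2/2+o_p(1)$. Lemma \ref{Lem: BE}, \eqref{eq: Txi} and Le Cam's third lemma complete the proof.\qed

\subsection*{Proof of Theorem \ref{Thm: others}}

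\emph{Part (a).} Choose $g\to\infty$ with $g\le\log n$ and $2g+2\le r_n$. Put $J=\lfloor n/(2g)\rfloor$, and define $\lambda\sim\log n$ by $J\Lambda(-\lambda)=g^{-2/3}$. The series consists of
\begin{itemize}
\item $g$ rare stretches of length $J$, all with $a(b)=b_1-\lambda b_0$;
\item $n-gJ-2$ observations with predictor $b_0$;
\item two final observations with predictor $4b_1-\lambda b_0$.
\end{itemize}
The true value of $b_0$ is one and the other coefficients are zero, so $V$ has order $n$. With probability tending to one, the last two observations are failures, no rare stretch has two successes or a success at an end, and more than 32 rare stretches have one success. We work on this event.

Let $\hat q$ be the fitted probability of the last two observations. Then $\hat q<1$, since the maximized likelihood is positive. Equation \eqref{eq: normal} for $b_1$ shows that the residuals of the rare stretches sum to $8\hat q\le8$. By Lemma \ref{Lem: rare} some stretch has $w<1/2$, and so $b_1^{(s)}>\lambda b_0^{(s)}$ eventually. The equation for $b_0$ shows that the residuals of the middle part sum to $6\lambda\hat q=O(\log n)$. Hence $b_0^{(s)}$ converges to a limit $1+o_p(1)$. The fitted log odds of the last two observations is therefore at least $3\lambda\{1+o_p(1)\}$. Their common Pearson residual $-\Gamma$ satisfies $\Gamma\ge n^{1.4}$ with probability tending to one.

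All the other Pearson residuals are bounded. This is clear in the middle part. For failures in the rare stretches it follows from $\hat\pi_j\le1/2$. For a success at position $i$, write $a=a(b^{(s)})>0$ and consider the coefficients
\[
b'=-(a/2+1)4^{-i},\qquad b''=-(a/2+1)4^i .
\]
They give predictor $-2$ at $i$, and at most $-4^u$ at $i\pm u$ for $u\ge1$. The likelihood of the stretch is then at least an absolute constant $c>0$. Since $b'$ and $b''$ affect nothing else, maximality forces $\hat\pi_i\ge c$.

It follows that $\sum_t\hat e_t\hat e_{t-1}^P=\hat q\Gamma+O(n)$ with $\hat q\to1$, while $\sum_t\hat\sigma_t^2\le n$. Also
\[
\hat\rho_1=\frac{\Gamma^2+O(\Gamma+n)}{2\Gamma^2+O(n)}\to\frac12 .
\]
Both statistics therefore diverge.

\medskip
\noindent\emph{Part (b).} Let $\pi_t=n^{-3/4}$ for $t\le n/2$ and $\pi_t=1/2$ afterwards. The fitted values are the two sample means, and the first is $n^{-3/4}\{1+o_p(1)\}$. Each denominator in $Q_L^{(2)}$ is $n+O_p(n^{3/4})$. With probability tending to one, no success in the first half lies within $L$ of another or of the second half. The numerator terms with $t-l\le n/2$ then sum to $O_p(n^{1/4})$. The remaining terms sum to $4\sum_{t-l>n/2}e_te_{t-l}+o_p(\sqrt n)$. By Lemma \ref{Lem: BE} these $L$ sums, divided by $\sqrt n$, converge jointly to $N(0,I/2)$.\qed

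\subsection*{Proof of Theorem \ref{Thm: BLP}}

Write $\kappa=\kappa_n$ and $a=a_n$. For fixed $c,s>0$ and large $n$, Condition \ref{cond: counts} gives
\begin{equation}\label{eq: tail}
\sum_{t:\,U_{t,l}>sa}e^{-cU_{t,l}}\le e^s\kappa^{-cs}\sum_te^{-|W_t|/a}=O(\kappa^{1-cs}).
\end{equation}
Splitting at $|W_t|=sa$ and letting $s\downarrow0$, we also obtain
\begin{equation}\label{eq: small}
\sum_t\sigma_t^2\le\sum_te^{-|W_t|}=o(\kappa).
\end{equation}
Call the less likely outcome at time $t$ a surprise, with ties broken arbitrarily. Its probability is at most $e^{-|W_t|}$. The true Pearson residual $e_t^P=e_t/\sigma_t$ has modulus $e^{|W_t|/2}$ at a surprise and $e^{-|W_t|/2}$ otherwise. Fix $0<\theta<1$. At lag $l$, call $t$ low if $U_{t,l}\le(1-\theta)a$, high if $U_{t,l}>(1+\theta)a$, and intermediate otherwise.

\medskip
\noindent\emph{The denominator.} Take $l=0$. The low terms $(e_t^P)^2$ are independent, have mean one and are at most $\kappa^{1-\theta}$. By Chebyshev's inequality their sum is $\kappa\{F_0(1-\theta)+o_p(1)\}$. The intermediate terms have total mean $\kappa\{F_0(1+\theta)-F_0(1-\theta)+o(1)\}$. By \eqref{eq: tail}, with probability tending to one no high time is a surprise, and the high terms then sum to $o(1)$. Letting $\theta\downarrow0$ gives
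\begin{equation}\label{eq: den}
\kappa^{-1}\sum_t(e_t^P)^2\to F_0(1)\quad\text{in probability}.
\end{equation}

\medskip
\noindent\emph{The numerators.} For $l\ge1$ the products $e_t^Pe_{t-l}^P$ are orthonormal. Given constants $c_l$, let $D_t$ be the sum of $c_le_t^Pe_{t-l}^P$ over the lags at which $t$ is low. The $D_t$ are $L$-dependent martingale differences, bounded by $C\kappa^{(1-\theta)/2}$. Chebyshev's inequality gives $\kappa^{-1}\sum_tD_t^2\to\sum_lc_l^2F_l(1-\theta)$ in probability. By the martingale central limit theorem \citep{mcleish}, the low sums divided by $\sqrt\kappa$ converge to independent normal variables with variances $F_l(1-\theta)$. The intermediate sum at lag $l$ has variance $\kappa\{F_l(1+\theta)-F_l(1-\theta)+o(1)\}$.

By \eqref{eq: tail}, with probability tending to one there is no high $t$ with surprises at both $t$ and $t-l$. We may therefore set each high product to zero on its double surprise. The modified product has mean at most $e^{-U_{t,l}/2}$ in modulus, and second moment at most $e^{-|W_t|}+e^{-|W_{t-l}|}$. By \eqref{eq: tail}, \eqref{eq: small} and $L$-dependence, the modified sum has mean $O(\kappa^{(1-\theta)/2})$ and variance $o(\kappa)$. Letting $\theta\downarrow0$ gives
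\begin{equation}\label{eq: num}
\Big(\kappa^{-1/2}\sum_{t>l}e_t^Pe_{t-l}^P\Big)_{l\le L}\to\big(F_l(1)^{1/2}N_l\big)_{l\le L}\quad\text{in distribution}.
\end{equation}

\medskip
\noindent\emph{Estimation.} Use the parameter $u=I_n^{1/2}(b-\beta)$, and fix $R$. On $\|u\|\le R$ the predictor at time $t$ moves by at most $R\nu_t$. By Condition \ref{cond: se} this tends to zero uniformly over the times with $|W_t|\le4a$. The other times contribute to the information at $u=0$ a matrix of trace $\sum_{|W_t|>4a}\sigma_t^2\nu_t^2$, which is $o(1)$ by \eqref{eq: tail}. So for large $n$ the negative Hessian is at least $I/2$ throughout the ball. The score at $u=0$ has mean square norm $r$. By concavity, with probability at least $1-16r/R^2$ the estimate exists and $|\hat W_t-W_t|\le R\nu_t$ for all $t$.

On this event $|\log(\hat e_t^P/e_t^P)|\le R\nu_t/2$, and so
\[
|\hat e_t^P\hat e_{t-l}^P-e_t^Pe_{t-l}^P|\le|e_t^Pe_{t-l}^P|\,\{e^{R(\nu_t+\nu_{t-l})/2}-1\}.
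\]
We have $E|e_t^P|=2\sigma_t$ and $\sum_t\sigma_t^2\nu_t^2=r$. Summed over $U_{t,l}\le4a$, the right side has expectation at most
\[
CR\sum_t\sigma_t\sigma_{t-l}(\nu_t+\nu_{t-l})\le CR\Big(r\sum_t\sigma_t^2\Big)^{1/2}=o(\sqrt\kappa).
\]
Summed over $U_{t,l}>4a$, it has expectation at most $4\sum_{U_{t,l}>4a}e^{-U_{t,l}/4}=O(1)$. In the denominator, the terms with $|W_t|\le4a$ change by a uniform factor $1+o(1)$. With probability tending to one the other times contain no surprise, and their fitted terms then sum to at most $\sum_{|W_t|>4a}e^{-|W_t|/2}=o(1)$.

As $R$ is arbitrary, \eqref{eq: den} and \eqref{eq: num} hold for the fitted residuals. Substituting them in $Q_L^{BLP}$ proves the theorem.\qed

\end{document}
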